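# The Effective Size of a Universe: Optimal $d_{\mathcal X}$-Private Mechanisms for Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** $d_{\mathcal X}$-privacy assigns a privacy budget to each pair of data values through a metric. Kamalaruban, Perrier, Asghar and Kaafar answered $k$ Lipschitz linear queries on $n$ records under this notion with error of order $n^{2/3}$. Order $n^{1/2}$ was recently achieved for the uniform metric, that is, for pure differential privacy. We show how the optimal error depends on the metric. For every metric of bounded doubling dimension and diameter at most one, we determine the minimax $\ell_p$ error up to constant factors, for all $n$, $k$ and $p$. For locations in the plane the maximum error is $O(n^{1/3}\sqrt{\log k})$, whatever the number of locations, and this is optimal. For an arbitrary metric of diameter at most one on $N$ points, and sufficiently many queries, our bounds match within $O((\log\log N)^2)$. We also give a query-independent Laplace mechanism and a polynomial-time conversion of differentially private mechanisms into $d_{\mathcal X}$-private ones.

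## 1 Introduction

Differential privacy protects every change of a record equally. When records are locations, or have attributes of unequal sensitivity, small changes may deserve more protection than large ones. $d_{\mathcal X}$-privacy [9] expresses this by allowing a privacy loss of $d_{\mathcal X}(u,v)$ when a record changes from $u$ to $v$.

Kamalaruban et al. [17] gave a procedure for adapting differentially private mechanisms to this notion. It approximates each query $q$ by $cq'$, where $q'$ is 1-Lipschitz. For $k$ queries, $n$ records and a universe of size $N$, their SmallDB and MWEM mechanisms [17, Theorems 6 and 8] have maximum error

$$n\max_q\|q-cq'\|_\infty+O\big((cn^2\log N\log k)^{1/3}\big).\tag{1}$$

For the uniform metric, Fitzsimons [11] and Zou [23] have since lowered the exponent of $n$ from $2/3$ to $1/2$. Applied as they stand to another metric, their mechanisms must use its smallest distance as the budget. None of these bounds reflects the geometry of the universe.

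We show that the error is governed by an *effective universe size* $\tau$. Roughly, $\tau$ is the largest $m$ for which the universe has $m$ points at mutual distance at least $m/n$. Our contributions are as follows.

- For every metric of bounded doubling dimension and diameter at most one, the minimax maximum error for $k$ Lipschitz queries is
$$\Theta\Big(\min\Big\{t,\sqrt{t\,\ln(8+\tau/t)\,\ln(8+k/t)}\Big\}\Big),\qquad t=\min\{\tau,k\}.$$
We obtain the corresponding rate for every $\ell_p$ error (Theorems 3 and 5).
- For every metric, the last term of (1) improves to $O(\sqrt{cn\log N\log k})$ (Corollary 1). In the plane, the exponent of $n$ falls to $1/3$ and the dependence on $N$ disappears.
- With no assumption on the dimension, covering numbers determine the error within $O((\log\log N)^2)$ when $k\ge\tau$. The factor in this comparison cannot be reduced below $\sqrt{\log\log N}$ (Proposition 1).
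- We give a Laplace mechanism with standard deviation $O(\sqrt N)$ on every Lipschitz query (Theorem 1). We also give a polynomial-time mechanism with maximum error $O(\sqrt\tau\log(nN)\log k)$ (Theorem 4).

## 2 Background and $d_{\mathcal X}$-Privacy

### 2.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The universe $\mathcal X$ has $N\ge2$ points and a metric $d=d_{\mathcal X}$ of diameter $\Delta<\infty$. Its doubling dimension is the least $\kappa$ such that every closed ball is covered by $2^\kappa$ closed balls of half the radius. Thus $1\le\kappa\le\log_2N$. We write $\delta_u$ for the basis vector of $u\in\mathcal X$, and $\operatorname{aco}E$ for the convex hull of $E\cup(-E)\cup\{0\}$.

### 2.2 $d_{\mathcal X}$-Privacy

A database is a histogram $x\in\mathbb N^{\mathcal X}$ with a public number $n\ge1$ of records. For histograms of equal size, let $W(x,x')$ be the least total distance of a perfect matching between their records. This is a metric.

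**Definition 1** ([9, 17]). A mechanism $\mathcal M$ is *$d$-private* if $\Pr[\mathcal M(x)\in S]\le e^{d(u,v)}\Pr[\mathcal M(x')\in S]$ for all events $S$ and all databases with $x-x'=\delta_u-\delta_v$.

Moving records one at a time gives the same inequality for any two databases, with factor $e^{W(x,x')}$. The uniform metric $d(u,v)=\epsilon$ gives $\epsilon$-differential privacy.

### 2.3 Linear Queries and Sensitivity

A query $q\in\mathbb R^{\mathcal X}$ is *Lipschitz* if $|q(u)-q(v)|\le d(u,v)$ for all $u,v$. This is the sensitivity condition of [17]. A matrix $Q\in\mathbb R^{k\times N}$ is Lipschitz if its rows are. A Lipschitz function on $S\subseteq\mathcal X$ extends to $\mathcal X$ by McShane's formula $u\mapsto\min_{v\in S}(q(v)+d(u,v))$.

A *unit move* is a vector $(\delta_u-\delta_v)/d(u,v)$ with $u\neq v$. A Lipschitz $Q$ maps unit moves into $[-1,1]^k$. Let $B_S$ be the $\operatorname{aco}$ of the unit moves within $S$. If $x,x'$ are supported on $S$, then

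$$x-x'\in W(x,x')\,B_S.\tag{2}$$

### 2.4 Utility

Fix $p\in[1,\infty]$ and put $\|y\|=k^{-1/p}\|y\|_p\le\|y\|_\infty$. We study

$$\mathrm{Opt}=\sup_{Q\text{ Lipschitz}}\ \inf_{\mathcal M\ d\text{-private}}\ \max_x\ \mathbb E\|\mathcal M(x)-Qx\|.$$

Our bounds use $L(s)=\ln(8+s)$, $P(t)=\min\{p,L(k/t)\}$, and

$$\omega(t,m)=\sqrt{t\,L(m/t)\,P(t)},\qquad\varphi(t,m)=\min\{t,\omega(t,m)\}.$$

We have $L(ss')\le L(s)+L(s')$. Since $4s\le(8+s)\ln(8+s)$, we also have $L(as)\le a^{1/4}L(s)$ for $a\ge1$. Hence, for $a\ge1$,

$$a^{1/4}\varphi(t,m)\le\varphi(at,m)\le a\,\varphi(t,m),\qquad\omega(at,m)\le\sqrt a\,\omega(t,m).\tag{3}$$

Both functions are nondecreasing in $m$. Also $\omega(t,m)\ge\sqrt t$, so $\varphi(t,m)=t$ for $t\le1$.

### 2.5 Effective Universe Size

Order $\mathcal X$ as $u_0,\dots,u_{N-1}$, so that $u_m$ is a point farthest from $\{u_0,\dots,u_{m-1}\}$. Call this distance $\rho_m$; then $\rho_1\ge\rho_2\ge\cdots$. Define

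$$\tau=\max_{1\le m<N}\min\{m,n\rho_m\}\le\min\{N,n\Delta\}.$$

For $t>0$ let $m(t)=|\{m\ge1:n\rho_m\ge t\}|$ and $X(t)=\{u_0,\dots,u_{m(t)}\}$. The points of $X(t)$ are at mutual distance at least $t/n$, and every point of $\mathcal X$ is within $t/n$ of one of them. By the definition of $\tau$,

$$m(t)\ge\tau\ \text{ for }t\le\tau,\qquad m(t)\le\tau\ \text{ for }t>\tau.\tag{4}$$

For $j\in\mathbb Z$ put $t_j=2^{-j}\min\{\tau,k\}$, $m_j=m(t_j)$ and $X_j=X(t_j)$. Finally, let

$$\psi_j=\varphi(t_j,m_j),\qquad\Psi=\max_{j\ge0}\psi_j,\qquad\Gamma=\Big(\sum_{j\ge0}\sqrt{\psi_j}\Big)^2.$$

## 3 $d_{\mathcal X}$-Private Mechanisms for Linear Queries

We begin with an informal explanation of $\tau$.

**Example 1.** Divide a planar region of diameter $\Delta\le1$ into about $(\Delta/r)^2$ cells of side $r$. Moving $1/r$ records to an adjacent cell has constant privacy cost, so it cannot be detected reliably. It can still change a Lipschitz query by a constant. There is room for $\min\{nr,(\Delta/r)^2\}$ independent moves of this kind. The best $r$ gives $\tau\asymp(n\Delta)^{2/3}$ moves, and a random query sees their sum at scale $\sqrt\tau$.

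A mechanism that attains $\sqrt\tau$ faces two difficulties. A net of $\tau$ points imposes about $\tau^2$ privacy constraints. Moreover, rounding records to the net is not private, since it can send nearby records far apart. Section 3.1 deals with the first difficulty, and Sections 3.2 and 3.3 with the second.

### 3.1 $d_{\mathcal X}$-Private Laplace Mechanism

The following lemma adapts the emulator hierarchy of Thorup and Zwick [22].

**Lemma 1.** *For every $S\subseteq\mathcal X$ and integer $D\ge2$, one can compute in polynomial time finitely many sets $E_0,E_1,\dots$ of unit moves such that*

$$|E_l|\le|S|D^{1-l},\qquad B_S\subseteq\sum_l5^{l+1}\operatorname{aco}E_l.$$

Take $D=200$, and let $\mathsf Z_S=\sum_l\sum_{\mu\in E_l}\mathsf Y_{l,\mu}\,\mu$ with independent $\mathsf Y_{l,\mu}\sim\mathrm{Lap}(10^{l+1})$.

**Theorem 1.** *If $z-z'\in rB_S$, the laws of $z+\mathsf Z_S$ and $z'+\mathsf Z_S$ agree within a factor $e^r$. In particular, $x\mapsto x+\mathsf Z_{\mathcal X}$ is $d$-private. For Lipschitz $q$ and $Q$,*

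$$\mathbb E\langle q,\mathsf Z_S\rangle^2\lesssim|S|,\qquad\mathbb E\|Q\mathsf Z_S\|_\infty\lesssim\sqrt{|S|}\log(2k).$$

Both proofs are in Appendix A.1.

### 3.2 $d_{\mathcal X}$-Private Refinement Mechanism

SmallDB [6] selects an answer from a net in one step. Our mechanism instead keeps an answer that is accurate for *some* database near the true one, and halves the distance to that database in each round.

If $\tau<1$, then $n\rho_1\le\tau=\psi_0$, and we release the constant $nQ\delta_{u_0}$. Its error is at most $\tau$. Otherwise we fix the following objects, none of which depends on the data.

1. Let $J\ge-1$ be the largest integer with $t_J>\Psi$, so $t_J\le2\Psi$. Let $\mathcal H$ be the set of databases supported on $X_J$. Choose an integer $i_0\le-4$ with $t_{i_0}\ge n\Delta$.
2. For $i\ge0$ let $\tilde\psi_i=\sum_{j\ge i}2^{-(j-i)/4}\psi_j$, and put $\Sigma=\sum_{i\ge0}\tilde\psi_i^{1/2}$. Set $\epsilon_i=\tilde\psi_i^{1/2}/(2\Sigma)$ for $i\ge0$ and $\epsilon_i=2^{i/4}/12$ for $i<0$. Then $\sum_i\epsilon_i\le1$. Put $h_i=\epsilon_it_i/16$.
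3. Let $\mathcal D_i=\{Q(x-x'):x,x'\in\mathcal H,\ W(x,x')\le t_i\}$. Among its subsets of size at most $e^{h_i}$, let $\mathcal N_i$ cover $\mathcal D_i$ with the least radius $\alpha_i$ in $\|\cdot\|$. Put $\beta_i=\sum_{l=i_0}^i\alpha_l$.

> **Algorithm 1: Refinement Mechanism**
>
> **Let** $y_{i_0-1}=nQ\delta_{u_0}$.
>
> **For** $i=i_0,\dots,J-3$:
> 1. For $v\in\mathcal N_i$ let $s_i(x,v)=\min\{W(x,x'):x'\in\mathcal H,\ \|Qx'-y_{i-1}-v\|\le\beta_i\}$, where $\min\emptyset=\infty$.
> 2. Sample $v$ with probability proportional to $\exp(-\epsilon_is_i(x,v)/2)$, and set $y_i=y_{i-1}+v$.
>
> **Output** $y_{J-3}$.

**Theorem 2.** *The refinement mechanism is well defined and $d$-private.*

**Theorem 3.** *For every metric, all $n,k,p$, every Lipschitz $Q$ and every database $x$, its output $y$ satisfies*

$$\mathbb E\|y-Qx\|\lesssim\Gamma\lesssim\min\big\{\sqrt\kappa\,\varphi(t_0,\tau),\ \ \varphi(t_0,N),\ \ \log^2(2\kappa)\,\Psi\big\}.$$

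Replacing $y$ by the nearest vector $Q\hat x$ gives a synthetic database $\hat x$ and at most doubles the error.

The next statement improves (1). The bound on $cQ'$ is the normalization of the SmallDB and MWEM analyses [6, 14] on which (1) rests.

**Corollary 1.** *Let $Q$ be arbitrary, let $Q'$ be Lipschitz, and let $c>0$ be such that $cQ'$ has entries in $[-1,1]$. Some $d$-private mechanism answers $Q$ with expected maximum error at most*

$$n\max_q\|q-cq'\|_\infty+O\Big(\sqrt{cn\,L(cN/n)\,L(ck/n)}\Big).$$

These results are proved in Appendices A.2 and A.3.

### 3.3 $d_{\mathcal X}$-Private Mechanisms from Differentially Private Ones

Algorithm 1 is not efficient. At a logarithmic cost, we can instead round records randomly at each scale and call a differentially private mechanism as a black box.

**Theorem 4.** *Let $\tau\le n$. Suppose that, for each $\epsilon\in(0,1]$, an $\epsilon$-differentially private mechanism answers any $k$ queries with values in $[-1,1]$, on a universe of size at most $N^2$, with expected maximum error at most $\Lambda\sqrt{n/\epsilon}$. Then $O(\log 2n)$ calls to it and polynomial extra time give, for any Lipschitz $Q$, a $d$-private mechanism with*

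$$\mathbb E\|\mathcal M(x)-Qx\|_\infty\lesssim\sqrt\tau\,\big(\Lambda\sqrt{\log N}+\log N\log(2k)\big).$$

Zou [23, Theorem 2] gives, for $\epsilon\le1$ and $\beta<1/2$, a polynomial-time $\epsilon$-differentially private algorithm that outputs a weighted histogram. On a universe of size $U$, its maximum error over $k$ queries with values in $[0,1]$ is $O(\sqrt{n\log(2U/\beta)\log(2k)/\epsilon})$ with probability at least $1-\beta$. Taking $\beta=1/(3n)$ gives $\Lambda\lesssim\sqrt{\log(nN)\log(2k)}$. In the computational model of [23], Theorem 4 therefore gives error $O(\sqrt\tau\log(nN)\log(2k))$ in polynomial time. The proof is in Appendix A.4.

## 4 Lower Bounds

A lower bound requires that some pairs be protected. We assume:

**(H)** Every point of $X(\tau)$ is within distance 1 of another point of $X(\tau)$.

This holds whenever $\Delta\le1$, the analogue of the usual condition $\epsilon\le1$. It implies $\tau\le n$.

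**Theorem 5.** *Under (H), $\mathrm{Opt}\gtrsim\varphi(t_0,\tau)$ for all $n,k,p$. If $k\ge\tau$, then also $\mathrm{Opt}\gtrsim\Psi$.*

Combining this with Theorem 3 gives our main result.

**Corollary 2.** *Under (H), the following hold for all $n,k,p$.*

1. *$\varphi(\min\{\tau,k\},\tau)\lesssim\mathrm{Opt}\lesssim\sqrt\kappa\,\varphi(\min\{\tau,k\},\tau)$.*
2. *If $k\ge\tau$, then $\Psi\lesssim\mathrm{Opt}\lesssim\log^2(2\kappa)\,\Psi\lesssim(\log\log8N)^2\,\Psi$.*
3. *If $n\ge N/\min_{u\ne v}d(u,v)$, then $\tau=N-1$ and $\mathrm{Opt}\asymp\varphi(\min\{N,k\},N)$.*

By part 3, the Laplace mechanism of Theorem 1 is optimal for $p=2$, $k\ge N$ and large $n$. The factor in part 2 cannot be made constant.

**Proposition 1.** *There are instances with $N$ arbitrarily large, $\Delta\le1$, $p=2$ and $k\ge\tau$ for which $\mathrm{Opt}\gtrsim\sqrt{\log\log N}\,\Psi$.*

The proofs are in Appendices A.5 and A.6.

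## 5 Discussion

**Location Privacy:** Let $d$ be a multiple of Euclidean distance on a finite subset of the plane, as in [1] and in the experiments of [17]. Then $\kappa=O(1)$, so under (H) Corollary 2 is tight for every arrangement of the points. Comparing areas gives $\rho_m\lesssim\Delta/\sqrt m$. Hence $\tau\lesssim(n\Delta)^{2/3}$, and the maximum error is

$$O\big((n\Delta)^{1/3}\sqrt{\log(2k)}\big).$$

On a square grid with $\Delta\le1$ and $N\ge(n\Delta)^{2/3}\ge1$, this order is attained for $\tau^2\le k\le e^\tau$. In fixed dimension $b$, the exponent $1/3$ becomes $b/(2b+2)$.

**Attributes with Different Budgets:** For $d(u,v)=\sum_l\epsilon_l\mathbf 1[u_l\ne v_l]$ the doubling dimension can be large, and part 2 of Corollary 2 is the relevant bound. With $b$ binary attributes it is tight within $O(\log^2 2b)$. The metric in Proposition 1 is an attribute metric with large alphabets.

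**Limitations:** Optimality here is for each fixed metric and the worst Lipschitz workload. A particular workload may be easier. When $k<\tau$ and the dimension is large, our bounds can differ by $\sqrt\kappa$. When $k\ge\tau$, the best exponent of $\log\log N$ in Corollary 2 lies between $1/2$ and $2$, and we do not determine it.

## 6 Related Work

Metric privacy was introduced in [9] and applied to locations in [1]. The problem studied here is that of [17], which proves no lower bounds. Imola et al. [16] calibrate additive noise to the Lipschitz constant of a linear query under a user-level version of the definition. Haney et al. [12] add noise along the edges of a policy graph or of a spanner, paying for the spanner's stretch. Theorem 1 also adds noise along edges, and its level-dependent scales keep the loss constant on every metric.

The closest geometric work is by Boedihardjo, Strohmer and Vershynin [7]. They characterize accuracy under metric privacy when error is measured in the privacy metric itself (on norm-convex spaces) or in an ultrametric. For measures on $[0,1]^b$ they obtain Wasserstein error of order $n^{b/(b+1)}$ in our normalization. This agrees with the case $p=\infty$, $k\to\infty$ of our formula, where the error is $\tau$. For polynomially many queries we obtain about the square root of this.

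For the uniform metric, the square-root rate is due to Nikolov [20] for Euclidean error, and to Fitzsimons [11] and Zou [23] for maximum error. Lower bounds are due to Hardt and Talwar [15] and Hardt [13]. Theorem 3 contains these upper rates. Its main content is the dependence on a general metric, which those papers do not treat.

Several of our tools are borrowed. Each round of Algorithm 1 is an exponential mechanism [19] with an inverse-sensitivity score [2], and a similar relaxed score appears in [7]. Repeatedly shrinking a private estimate is used in [4], and chaining for query release in [5]. Lemma 2 is an entropy estimate of the Maurey and Carl–Pajor type [8, 21]; Maurey's method is also central to [11]. The rounding in Theorem 4 is in the spirit of Lee and Naor [18], and its privacy analysis is a standard amplification argument [3]. Our lower bounds use random queries as in [13, 15], and pair points with their nearest neighbours as in [10].

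## 7 Conclusion

On doubling metrics, one number computed from the metric and the database size determines the optimal error of $d_{\mathcal X}$-private query release. On general metrics with many queries, the covering numbers determine it within a power of $\log\log N$. An exact expression in high dimension, and an efficient mechanism without logarithmic loss, remain open.

## Appendix A: Proofs

### A.1 Laplace Mechanism

**Proof of Lemma 1.** Put $S_0=S$. If $|S_l|\le D$, let $E_l$ contain all unit moves within $S_l$, and stop.

Otherwise, for $u\in S_l$ let $G(u)$ consist of $D$ points of $S_l$ nearest to $u$, including $u$. Let $r(u)$ be their largest distance from $u$. Scan $S_l$ in nondecreasing order of $r(u)$, and put $u$ in $S_{l+1}$ if $G(u)$ is disjoint from $G(v)$ for every $v$ chosen earlier. Then $|S_{l+1}|\le|S_l|/D$, and each $u\in S_l$ has a point $u^+\in S_{l+1}$ with $d(u,u^+)\le2r(u)$. Let $E_l$ contain the unit moves from each $u$ to the other points of $G(u)\cup\{u^+\}$. In both cases $|E_l|\le D|S_l|\le|S|D^{1-l}$.

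Take distinct $u,v\in S_l$. If $E_l$ contains a move between them, then $\delta_u-\delta_v\in d(u,v)\operatorname{aco}E_l$. If not, then $r(u),r(v)\le d(u,v)$, so

$$\delta_u-\delta_v\in(\delta_{u^+}-\delta_{v^+})+4d(u,v)\operatorname{aco}E_l,\qquad d(u^+,v^+)\le5d(u,v).$$

Iterating from level 0 places every unit move of $S$ in the convex set $\sum_l5^{l+1}\operatorname{aco}E_l$. ∎

**Proof of Theorem 1.** By Lemma 1, $z-z'=\sum_{l,\mu}\theta_{l,\mu}\mu$ with $\sum_\mu|\theta_{l,\mu}|\le5^{l+1}r$. Shifting each $\mathsf Y_{l,\mu}$ by $\theta_{l,\mu}$ changes the joint density by a factor at most $\exp(r\sum_l2^{-l-1})\le e^r$.

For Lipschitz $q$ we have $\langle q,\mathsf Z_S\rangle=\sum_ib_i\xi_i$, where the $\xi_i$ are independent $\mathrm{Lap}(1)$ variables and

$$\sum_ib_i^2\le V:=\sum_{l\ge0}100^{l+1}|S|\,200^{1-l}\lesssim|S|.$$

This gives the second moment. For $\eta=(2V)^{-1/2}$ we have $\mathbb Ee^{\pm\eta\langle q,\mathsf Z_S\rangle}=\prod_i(1-\eta^2b_i^2)^{-1}\le2$. Jensen's inequality then gives $\mathbb E\|Q\mathsf Z_S\|_\infty\le\ln(4k)/\eta$. ∎

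### A.2 Covering Estimates

Let $\operatorname{rad}_h(A)$ be the infimum of the radii at which at most $e^h$ balls of $\|\cdot\|$ cover $A\subset\mathbb R^k$. Adding centres gives

$$\operatorname{rad}_{h+h'}(A+A')\le\operatorname{rad}_h(A)+\operatorname{rad}_{h'}(A').\tag{5}$$

**Lemma 2.** *Let $K=\operatorname{aco}\{v_1,\dots,v_m\}$ with $v_i\in[-1,1]^k$. For all $h>0$,*

$$\operatorname{rad}_h(K)\lesssim\frac{\varphi(h,m)}h\min\Big\{1,\frac mh,\frac kh\Big\}^3.$$

*Proof.* For every integer $l\ge1$,

$$\big|\{z\in\mathbb Z^l:\|z\|_1\le h/(12L(l/h))\}\big|\le e^{h/2}.\tag{6}$$

Indeed, with $\theta=(8+l/h)^{-3}$, the count is at most

$$e^{h/4}\sum_z\theta^{\|z\|_1}=e^{h/4}\Big(\frac{1+\theta}{1-\theta}\Big)^l\le e^{h/4+3\theta l}\le e^{h/2}.$$

We first show $\operatorname{rad}_h(K)\lesssim\varphi(h,m)/h$. The bound $\operatorname{rad}_h(K)\le1$ is trivial. Let $s=\lfloor h/(12L(m/h))\rfloor$. If $s=0$, then $\omega(h,m)\gtrsim h$ and the trivial bound suffices. Otherwise $s\asymp h/L(m/h)$, and it is enough to prove $\operatorname{rad}_h(K)\lesssim\sqrt{P(h)/s}$.

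Any $y\in K$ is the mean of a random element of $\{0,\pm v_1,\dots,\pm v_m\}$. Let $\bar v$ be the average of $s$ independent copies. By (6), $\bar v$ lies in a set of size at most $e^{h/2}$ that does not depend on $y$. By Hoeffding's inequality, each coordinate of $\xi=y-\bar v$ satisfies $\Pr[|\xi_a|\ge r]\le2e^{-sr^2/2}$. For finite $p$ this gives $(\mathbb E\|\xi\|^p)^{1/p}\lesssim\sqrt{p/s}$, so $\operatorname{rad}_h(K)\lesssim\sqrt{p/s}$.

Next put $\ell=L(k/h)\ge2$ and $\alpha=\sqrt{10\ell/s}$. Let $z$ be an integer vector nearest to $\xi/(2\alpha)$. Since $k\le he^\ell$,

$$\mathbb E\|z\|_1\le2k\sum_{i\ge1}e^{-5\ell(2i-1)^2}\le4he^{-4\ell}\le\frac h{12\ell}.$$

So some outcome has $\|z\|_1\le h/(12\ell)$ and $\|y-\bar v-2\alpha z\|_\infty\le\alpha$. By (6), there are at most $e^h$ such centres $\bar v+2\alpha z$. Thus $\operatorname{rad}_h(K)\le\alpha$, which completes the first step.

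Finally, $K$ lies in a subspace of dimension at most $g=\min\{m,k\}$. A ball of radius $r$ meets this subspace within a ball of the subspace of radius $2r$. By the volume bound, $5^{gi}$ balls of radius $2^{1-i}r$ cover the latter. Taking $i=\lfloor h/(4g)\rfloor$ gives

$$\operatorname{rad}_h(K)\le2^{1-i}\operatorname{rad}_{h/2}(K)\lesssim\min\{1,g/h\}^3\,\varphi(h,m)/h.\qquad∎$$

The set $B_S$ can have order $|S|^2$ vertices. The next lemma covers its image as if it had $|S|$.

**Lemma 3.** *If $Q$ is Lipschitz, $m\ge1$ and $|S|\le m+1$, then for all $h>0$,*

$$\operatorname{rad}_h(QB_S)\lesssim\frac{\varphi(h,m)}h\,\gamma^2,\qquad\gamma=\min\Big\{1,\frac mh,\frac kh\Big\}.$$

*Proof.* Apply Lemma 1 with $D=\lceil\max\{200,m/h\}\rceil$, discarding empty levels. Put $g_l=2^{-l-1}h$ and $\gamma_l=\min\{1,|E_l|/g_l,k/g_l\}$. We need three estimates.

- Since $|E_l|\le2mD$ and $L(2D)\lesssim L(m/h)$, we have $\varphi(g_l,|E_l|)/g_l\lesssim2^l\varphi(h,m)/h$.
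- We have $\gamma_l\lesssim2^l\gamma$. This is immediate if $m\ge h$. If $m<h$, it follows from $D=200$.
- Since $|E_l|/g_l\le2^{l+2}D^{2-l}$ and $\gamma_l\le1$, we have $\gamma_l\lesssim100^{-l}$.

By (5) and Lemma 2,

$$\operatorname{rad}_h(QB_S)\lesssim\frac{\varphi(h,m)}h\sum_l5^l\,2^l\,(2^l\gamma)^2\,100^{-l}\lesssim\frac{\varphi(h,m)}h\,\gamma^2.\qquad∎$$

**Lemma 4.** *Let $f(s)=s+\sqrt s$. In the notation of Section 3.2, for all $h>0$,*

$$\operatorname{rad}_h(\mathcal D_i)\lesssim\begin{cases}\tilde\psi_i\,f(t_i/h),&0\le i\le J,\\ \tilde\psi_0\,\big(t_it_0/h^2+f(t_0/h)\big),&i<0.\end{cases}$$

*Proof.* For $0\le j\le J$ we have $\psi_j\le\Psi<t_j$, so $\psi_j=\omega(t_j,m_j)$. By (3), $\varphi(h,m_j)\le\psi_j\max\{1,\sqrt{h/t_j}\}$. Lemma 3 therefore gives $\operatorname{rad}_h(t_jQB_{X_j})\lesssim\psi_jf(t_j/h)$.

For $i\ge0$ let $F_i=\sum_{j=i}^Jt_jQB_{X_j}$, where an empty sum is $\{0\}$. In (5), allot $2^{-(j-i)/2}h/4$ to the $j$th summand. These amounts total less than $h$, and we obtain

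$$\operatorname{rad}_h(F_i)\lesssim\sum_{j\ge i}2^{-(j-i)/4}\psi_j\,f(t_i/h)=\tilde\psi_if(t_i/h).\tag{7}$$

For $x\in\mathcal H$, form $x^{(j)}$ by moving each record to a nearest point of $X_j$. Then $W(x,x^{(j)})\le t_j$ and $x^{(J)}=x$. By (2), $x^{(j)}-x^{(j-1)}\in3t_jB_{X_j}$. If $W(x,x')\le t_i$, then also $x^{(i)}-x'^{(i)}\in3t_iB_{X_i}$. Telescoping gives $\mathcal D_i\subseteq6F_i$ for $0\le i\le J$, which proves the first case.

For $i<0$, telescoping from level $-1$ gives $\mathcal D_i\subseteq3t_iQB_{X_{-1}}+6F_0$. We have $m_{-1}\le m_0$, and $\min\{m_{-1},k\}\le t_0$ by (4). Lemma 3 and (3) give

$$\operatorname{rad}_h(QB_{X_{-1}})\lesssim\frac{\varphi(h,m_0)}h\min\{1,t_0/h\}^2\le\psi_0t_0/h^2.$$

This also holds when $m_{-1}=0$, since then $B_{X_{-1}}=\{0\}$. Combine it with (7), allotting $h/2$ to each part. ∎

### A.3 Refinement Mechanism

**Proof of Theorem 2.** By induction, some $x'\in\mathcal H$ satisfies $\|Qx'-y_{i-1}\|\le\beta_{i-1}$. Since $0\in\mathcal D_i$, some $v\in\mathcal N_i$ has $\|v\|\le\alpha_i$, and this $v$ has a finite score. So the round is well defined, and the finite score of the sampled vector continues the induction.

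Given the earlier outputs, the set of vectors with finite score does not depend on $x$. Changing a record from $u$ to $u'$ changes each finite score by at most $d(u,u')$. Each weight, and the sum of the weights, thus changes by a factor at most $e^{\epsilon_id(u,u')/2}$. Multiplying the conditional probabilities and using $\sum_i\epsilon_i\le1$ proves privacy. ∎

**Proof of Theorem 3.** If $\tau<1$, the error is at most $\tau$. Also $\psi_j=t_j$ for all $j\ge0$, so $\Gamma\asymp\tau=\Psi=\varphi(t_0,\tau)=\varphi(t_0,N)$. Assume now $\tau\ge1$, so that $t_0,\psi_0\ge1$.

*One round.* Fix $x$, and choose $\bar x\in\mathcal H$ with $W(x,\bar x)\le t_J$. Call $y_{i-1}$ *good* if some $x'\in\mathcal H$ satisfies

$$W(\bar x,x')\le t_i,\qquad\|Qx'-y_{i-1}\|\le\beta_{i-1}.$$

The initial vector is good because $t_{i_0}\ge n\Delta$.

Suppose $y_{i-1}$ is good. Then $Q(\bar x-x')\in\mathcal D_i$ is within $\alpha_i$ of some $v\in\mathcal N_i$. For this $v$ we have $\|Q\bar x-y_{i-1}-v\|\le\beta_i$, so $s_i(x,v)\le t_J$. The probability of sampling a score above $t_J+4h_i/\epsilon_i=t_J+t_i/4$ is therefore at most $|\mathcal N_i|e^{-2h_i}\le e^{-h_i}$. Outside this event, the database attaining the sampled score is within $2t_J+t_i/4\le t_{i+1}$ of $\bar x$, because $i\le J-3$. So $y_i$ is good.

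*Expected error.* Put $\beta=\beta_{J-3}$. If the output is good, its error is at most $\beta+5t_J$. If $y_i$ is the first vector that is not good, then $\|y_{i-1}-Qx\|\le\beta+t_i+t_J$. The increment in round $l$ has norm at most $t_l$, so the final error is at most $\beta+4t_i$. Hence

$$\mathbb E\|y-Qx\|\le10\Psi+\sum_{i=i_0}^{J-3}\big(\alpha_i+4t_ie^{-h_i}\big).$$

Moving the centres of a cover into $\mathcal D_i$ shows that $\alpha_i\le2\operatorname{rad}_{h_i}(\mathcal D_i)$.

For $0\le i\le J-3$, Lemma 4 gives $\alpha_i\lesssim\tilde\psi_i/\epsilon_i$. Also $t_i>\psi_i\ge\sqrt{t_i}$ forces $\psi_i>1$, so $t_ie^{-h_i}\le t_i/h_i\le16\tilde\psi_i/\epsilon_i$. These rounds contribute $O(\Sigma^2)$.

For $i<0$ we have $h_i=2^{3|i|/4}t_0/192$. Lemma 4 gives $\alpha_i\lesssim2^{-3|i|/8}\tilde\psi_0$, and $t_ie^{-h_i}\le2t_i/h_i^2\lesssim2^{-|i|/2}$. These rounds contribute $O(\tilde\psi_0)=O(\Sigma^2)$.

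Finally, $\Psi\le\Gamma$ and $\Sigma\le\sum_{i\ge0}\sum_{j\ge i}2^{-(j-i)/8}\sqrt{\psi_j}\lesssim\sqrt\Gamma$. So the expected error is $O(\Gamma)$.

*Bounds on $\Gamma$.* By (3), $\psi_j\le\varphi(t_j,N)\le2^{-j/4}\varphi(t_0,N)$, so $\Gamma\lesssim\varphi(t_0,N)$.

By (4), at most $\tau+1\le2\tau$ balls of radius $2\tau/n$ cover $\mathcal X$. For $t\le\tau$, each is covered by at most $(8\tau/t)^\kappa$ balls of radius less than $t/(2n)$. Each small ball contains at most one point of $X(t)$. Thus $m(t)/t\le(8\tau/t)^{\kappa+1}$ and $L(m(t)/t)\lesssim\kappa L(\tau/t)$. It follows that

$$\psi_j\lesssim\sqrt\kappa\,\varphi(t_j,\tau)\le\sqrt\kappa\,2^{-j/4}\varphi(t_0,\tau).\tag{8}$$

This gives $\Gamma\lesssim\sqrt\kappa\,\varphi(t_0,\tau)$. By (4), $\varphi(t_0,\tau)\le\psi_0\le\Psi$. Using (8) for $j\ge2\log_2\kappa$, and $\psi_j\le\Psi$ for smaller $j$, gives $\Gamma\lesssim\log^2(2\kappa)\Psi$. ∎

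**Proof of Corollary 1.** The matrix $Q'$ is Lipschitz for the metric $d'=\min\{d,2/c\}$, and $d'$-privacy implies $d$-privacy. For $d'$ we have $t_0\le2n/c$. Apply Theorem 3 to $Q'$ with $p=\infty$, and multiply the output by $c$. The error relative to $cQ'x$ is $O(c\,\omega(2n/c,N))$. It remains to add $\|Qx-cQ'x\|_\infty\le n\max_q\|q-cq'\|_\infty$. ∎

### A.4 Conversion of Differentially Private Mechanisms

**Proof of Theorem 4.** If $\tau<1$, the constant answer suffices. Otherwise put $\lambda=\ln(N+1)$ and $T=\lceil\log_2(2\tau)\rceil$. For $0\le j\le T$ let $r_j=2^{1-j}\tau/n$ and $Y_j=X(nr_j)$. Then $|Y_0|\le2\tau$, $nr_T\le1$, and $r_j\le1$ for $j\ge1$.

Let $\pi_j(u)$ be the distribution on $Y_j$ with weights

$$g_u(v)=\exp\big(\lambda\max\{0,\,2-d(u,v)/r_j\}\big)-1.$$

It is supported within $2r_j$ of $u$, and its total weight $Z_u$ is at least $N$. We have

$$|g_u(v)-g_{u'}(v)|\le\frac{\lambda d(u,u')}{r_j}\big(g_u(v)+g_{u'}(v)+1\big).$$

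Summing over $v$ bounds the total variation distance:

$$\mathrm{TV}(\pi_j(u),\pi_j(u'))\le\frac{\|g_u-g_{u'}\|_1}{\max\{Z_u,Z_{u'}\}}\le\frac{3\lambda\,d(u,u')}{r_j}.\tag{9}$$

Let $\Pi_j$ be the matrix with columns $\pi_j(u)$. In each coordinate, $Qx$ is within $2nr_T\le2$ of $Q\Pi_0x+\sum_{j=1}^TQ(\Pi_j-\Pi_{j-1})x$. We estimate these terms independently.

*The first term.* To turn $\pi_0(u)$ into $\pi_0(u')$, move a mass equal to their total variation distance through at most $d(u,u')+4r_0$. By (9), $\Pi_0(\delta_u-\delta_{u'})\in13\lambda\,d(u,u')B_{Y_0}$. By Theorem 1, releasing $\Pi_0x+26\lambda\mathsf Z_{Y_0}$ is $(d/2)$-private, with query error $O(\lambda\sqrt\tau\log(2k))$.

*The $j$th term.* Replace each record $u$, independently, by a pair $(v,v')\sim\pi_j(u)\otimes\pi_{j-1}(u)$. Then $d(v,v')\le6r_j$. On the universe of such pairs, run the given mechanism for the queries $(q(v)-q(v'))/(6r_j)$ with budget $\eta_j=2^{-j/2}r_j/(60\lambda)\le1$. Multiply its answers by $6r_j$.

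Fix an output event and one record. As that record's pair varies, the conditional probability of the event stays in an interval $[a,e^{\eta_j}a]$. By (9), changing the record from $u$ to $u'$ multiplies the probability by at most

$$1+(e^{\eta_j}-1)\frac{6\lambda d(u,u')}{r_j}\le\exp\big(2^{-j/2}d(u,u')/5\big).$$

Since $\sum_{j\ge1}2^{-j/2}<5/2$, these calls together are $(d/2)$-private.

The $j$th call has error at most $6r_j\Lambda\sqrt{n/\eta_j}\lesssim2^{-j/4}\Lambda\sqrt{\lambda\tau}$. By Hoeffding's inequality, the random replacement adds $O(r_j\sqrt{n\log(2k)})=O(2^{-j/2}\sqrt{\tau\log(2k)})$. Summing over $j$ completes the proof. ∎

### A.5 Lower Bounds

Assume (H). Choose $u,v\in X(\tau)$ at distance $r\in[\tau/n,1]$, and put $l=\min\{n,\lfloor1/r\rfloor\}$. Let $x=n\delta_u$ and $x'=(n-l)\delta_u+l\delta_v$, and let every row of $Q$ be $d(u,\cdot)$. Since $W(x,x')\le1$, any $d$-private $\mathcal M$ satisfies

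$$\min\{\tau,1/2\}\le lr=\|Qx-Qx'\|\le\mathbb E\|\mathcal M(x)-Qx\|+e\,\mathbb E\|\mathcal M(x')-Qx'\|.$$

Hence

$$\mathrm{Opt}\gtrsim\min\{\tau,1\}.\tag{10}$$

For integers $s\ge1$ and $D\ge2$, put $w=\max\{1,\frac14\ln D\}\le2\ln D$. An *$(s,D)$-system* is a family of histograms $x_{b,i}$, with $b\in[s]$ and $i\in[D]$, such that:

- the size $n_b$ of $x_{b,i}$ does not depend on $i$, and $\sum_bn_b\le n$;
- $W(x_{b,i},x_{b,i'})\le4w$ for all $b,i,i'$;
- for all signs $\sigma_{b,i}$, some Lipschitz $q$ has $\langle q,x_{b,i}\rangle=\sigma_{b,i}w/4$ for all $b,i$.

**Lemma 5.** *Let $0<t\le t_0$ and $R\ge2$. Suppose an $(s,D)$-system exists whenever $D\le R$ and $s\ln D\le t/400$. Then $\mathrm{Opt}\gtrsim\min\{t,\sqrt{tL(R)P(t)}\}$.*

*Proof.* By (10) we may assume $t\ge400$. Put

$$D=\lfloor\min\{R,e^{t/400}\}\rfloor,\qquad s=\lfloor t/(400\ln D)\rfloor,\qquad h=s\ln D.$$

Then $t/800\le h\le t/400$ and $\ln D\gtrsim\min\{L(R),t\}$. For $z\in[D]^s$ let $x_z=\sum_bx_{b,z_b}+(n-\sum_bn_b)\delta_{u_0}$. Put

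$$H=\lceil s/112\rceil,\qquad\theta=\Big\lfloor\min\Big\{p,\,H,\,\tfrac13\ln\tfrac k{17h}\Big\}\Big\rfloor.$$

Since $k\ge t\ge400h$, we have $\theta\ge1$ and $\theta\gtrsim\min\{s,P(t)\}$.

*The queries.* Generate $k$ rows from independent uniform sign arrays. If $z,z'$ differ in at least $H$ places, each coordinate of $Q(x_z-x_{z'})$ is $w/4$ times a sum of at least $2H$ independent signs. Split the signs into $\theta$ groups, each of size at least $H/\theta$. By the Paley–Zygmund inequality, a sum of $g$ signs is at least $\sqrt g/2$ with probability at least $3/32>e^{-3}$. So the coordinate is at least $w\sqrt{H\theta}/8$ with probability at least $e^{-3\theta}$.

By Chernoff's bound, at least $ke^{-3\theta}/2$ coordinates are this large, except with probability at most $\exp(-ke^{-3\theta}/8)\le e^{-17h/8}<D^{-2s}$. Take a union bound over $z,z'$ and use $\theta\le p$. We obtain one Lipschitz $Q$ such that all these pairs satisfy

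$$\|Q(x_z-x_{z'})\|\ge\zeta:=e^{-3}w\sqrt{H\theta}/16.$$

*Decoding.* Let $z$ be uniform, let $\mathcal M$ be $d$-private, and let $\hat z$ minimize $\|\mathcal M(x_z)-Qx_{\hat z}\|$. Fix $b$ and the other coordinates of $z$, and let $\eta$ be the conditional probability that $\hat z_b\ne z_b$. Privacy gives

$$\Pr[\hat z_b=i\mid z_b=i]\le e^{4w}\Pr[\hat z_b=i\mid z_b=i'].$$

Averaging over $i\ne i'$ yields $1-\eta\le e^{4w}\eta/(D-1)\le e^4\eta$, so $\eta>1/56$.

Thus $z$ and $\hat z$ differ in at least $s/56$ places on average, and in at least $H$ places with probability at least $1/112$. On that event $\|\mathcal M(x_z)-Qx_z\|\ge\zeta/2$. Therefore

$$\mathrm{Opt}\gtrsim\zeta\gtrsim\min\big\{h,\sqrt{h\,(\ln D)\,P(t)}\big\}\gtrsim\min\big\{t,\sqrt{tL(R)P(t)}\big\}.\qquad∎$$

**Proof of Theorem 5.** *Part 1.* Fix $0<t\le t_0$, put $R=2\tau/t$, and let $s,D$ be as in the hypothesis of Lemma 5. Then $sD\le sDw\le\tau/100$.

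For $u\in X(\tau)$ let $\nu(u)$ be a nearest other point of $X(\tau)$, at distance $r_u\in[\tau/n,1]$. Colour $X(\tau)$ red and blue at random, and let $U$ be the set of red points $u$ with $\nu(u)$ blue. Some colouring has $|U|\ge|X(\tau)|/4\ge\tau/4$. Choose disjoint sets $G_1,\dots,G_s\subseteq U$ of size $D$. Put $a_u=\lfloor w/r_u\rfloor\ge w/(2r_u)$ and

$$x_{b,u}=a_u\delta_u+\sum_{v\in G_b\setminus\{u\}}a_v\delta_{\nu(v)}\qquad(u\in G_b).$$

The total size is at most $sDwn/\tau\le n$, and $W(x_{b,u},x_{b,v})\le2w$.

Given signs, set $q(u)=\sigma_{b,u}w/(4a_u)$ on $G_b$ and $q=0$ elsewhere on $X(\tau)$. Then $q$ vanishes on $\nu(U)$, so $\langle q,x_{b,u}\rangle=\sigma_{b,u}w/4$. Moreover $|q(u)|\le r_u/2$, and $d(u,v)\ge\max\{r_u,r_v\}$ for $u\neq v$. So $q$ is Lipschitz on $X(\tau)$ and extends to $\mathcal X$. This is an $(s,D)$-system, and Lemma 5 gives

$$\mathrm{Opt}\gtrsim\varphi(t,\tau)\qquad(0<t\le t_0).\tag{11}$$

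*Part 2.* Let $k\ge\tau$, so that $t_0=\tau$. By (10) we may assume $\tau\ge1$. Put $M_{-1}=\tau+1$, and for $j\ge0$ put $M_j=|X_j|$ and $R_j=M_j/M_{j-1}$. By (4), $M_{j-1}\ge\max\{\tau,|X_{j-1}|\}$. We claim that

$$\mathrm{Opt}\gtrsim\min\Big\{t_j,\sqrt{t_jL(R_j)P(t_j)}\Big\}\qquad(j\ge0).\tag{12}$$

For $R_j<4$ this follows from (11). Otherwise we apply Lemma 5 with $t=t_j$ and $R=R_j/2$.

Put $r=t_j/n\le1$. Cluster the points of $X_j$ by their nearest point in $X_{j-1}$. Each cluster has diameter at most $4r$. For $D\le R$, the clusters contain at least

$$M_j/D-|X_{j-1}|\ge M_{j-1}\ge\tau\ge s$$

disjoint sets $G_b$ of size $D$. With $a=\lfloor w/r\rfloor$, put $x_{b,u}=a\delta_u$ for $b\in[s]$ and $u\in G_b$. The total size is at most $swn/t_j\le n$, and $W(x_{b,u},x_{b,v})\le4w$. The values $q(u)=\sigma_{b,u}w/(4a)$ have magnitude at most $r/2$ on an $r$-separated set, so they extend to a Lipschitz query. This proves (12).

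Let $E\lesssim\mathrm{Opt}$ be the supremum of the right side of (12), and fix $j\ge0$. If $t_j\le E$, then $\psi_j\le E$. Otherwise $t_i>E$ for all $0\le i\le j$, and so

$$L(R_i)\le\frac{E^2}{t_iP(t_i)}\le2^{-3(j-i)/4}\frac{E^2}{t_jP(t_j)}.$$

Since $m_j/t_j\le\prod_{i=0}^j(2R_i)$, we obtain

$$L(m_j/t_j)\le\sum_{i=0}^jL(2R_i)\lesssim\frac{E^2}{t_jP(t_j)}.$$

Hence $\psi_j\lesssim E$ in both cases, and $\Psi\lesssim\mathrm{Opt}$. ∎

### A.6 Errors at Different Scales Can Add

**Proof of Proposition 1.** For an integer $I\ge1$ put $A=4I$ and $n=A4^I$. A record has $I$ attributes, and the $l$th takes $N_l=2^{A2^l}$ values. Let $d(u,v)=\sum_{l=1}^I2^{-l}\mathbf 1[u_l\ne v_l]$. Then $\Delta<1$ and $\log\log N\lesssim I$.

*The value of $\Psi$.* Suppose $2^{-l}<t/n\le2^{1-l}$ with $l\ge1$. Distinct points of $X(t)$ differ in one of the first $l$ attributes, so $\ln|X(t)|\lesssim A2^l$. For $p=2$ and $1\le t\le n$, this gives $\varphi(t,m(t))\lesssim\sqrt{nA}$. For $t<1$ we have $\varphi(t,m(t))<1$. Thus $\Psi\lesssim\sqrt{nA}$.

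*One attribute.* Attribute $l$ alone is a uniform metric with distance $2^{-l}$. Since $n\le\sqrt{N_l}$, its effective size is $n2^{-l}\ge\sqrt{nA}$. With $n$ queries, its value of $\psi_0$ is $\varphi(n2^{-l},N_l-1)\gtrsim\sqrt{nA}$.

Each bound in Appendix A.5 holds for the average error under a fixed input distribution. So there are a Lipschitz matrix $Q^{(l)}$ with $n$ rows and a distribution of histograms $x^{(l)}$ under which every private mechanism for this attribute has average error $\gtrsim\sqrt{nA}$.

*All attributes.* Index the rows of $Q$ by $(a,\sigma)\in[n]^I\times\{\pm1\}^I$, and let row $(a,\sigma)$ be $u\mapsto\sum_l\sigma_lQ^{(l)}_{a_l,u_l}$. Then $Q$ is Lipschitz and $k=(2n)^I\ge\tau$. The maps $T_ly=(\sigma_ly_{a_l})_{a,\sigma}$ are isometries of the normalized Euclidean norms, with mutually orthogonal ranges. If $x$ has marginals $x^{(l)}$, then $Qx=\sum_lT_lQ^{(l)}x^{(l)}$.

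Draw the $x^{(l)}$ independently, list the records of each in uniformly random order, and use these lists as the columns of $x$. Let $\mathcal M$ be $d$-private. Random orderings of neighbouring histograms can be coupled to differ in one position. So $x^{(l)}\mapsto T_l^*\mathcal M(x)$ is private for attribute $l$, and its error $\xi_l$ satisfies $\mathbb E\xi_l\gtrsim\sqrt{nA}$. By the inequalities of Bessel and Jensen,

$$\mathbb E\|\mathcal M(x)-Qx\|\ge\mathbb E\Big(\sum_l\xi_l^2\Big)^{1/2}\ge\Big(\sum_l(\mathbb E\xi_l)^2\Big)^{1/2}\gtrsim\sqrt{InA}\gtrsim\sqrt{\log\log N}\,\Psi.\qquad∎$$
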